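# A One-Round Proof of the Banditron Mistake Bound

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online learning, Bandit feedback, Banditron, Potential functions

## Abstract

We give a short proof of the mistake bound of Kakade, Shalev-Shwartz and Tewari [2008] for the Banditron. The original proof needs a case analysis to show that the update has variance $O(\gamma)$ when the greedy label is correct, where $\gamma$ is the exploration rate. We show that a constant bound is enough. Exploration sometimes guesses the right label, and the mistakes saved in this way pay for the constant. The theorem then follows by summing one inequality over the rounds. The proof is self-contained, covers the unmodified algorithm for all parameter values, and gives a slightly stronger bound.

## 1. Introduction

In bandit multiclass prediction, a learner assigns one of $k$ labels to each instance and is told only whether it was right. The Banditron [Kakade et al., 2008] handles this feedback by guessing uniformly with probability $\gamma$ and feeding an unbiased estimate of the missing update to the Perceptron. The main theorem of that paper concerns the number $M$ of mistakes in $T$ rounds. For every linear predictor with cumulative hinge-loss $L$ and complexity $D$, it states that

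$$\mathbb{E}[M]\;\le\; L+\gamma T+3\max\Big\{\tfrac{kD}{\gamma},\,\sqrt{D\gamma T}\Big\}+\sqrt{\tfrac{kDL}{\gamma}}\;. \tag{1}$$

The original proof bounds the number of errors of the greedy label and then adds $\gamma T$, as if every uniform guess were a mistake. But with probability $\gamma/k$ per round, the algorithm explores and is right. Our observation is that this discarded saving can replace the most detailed part of the proof, the variance computation. If we keep it, the estimate $\|\mathbf{u}-\mathbf{v}\|^2\le\|\mathbf{u}\|^2+\|\mathbf{v}\|^2$ for nonnegative vectors is all that we need.

The later proofs of (1) and its variants that we know of follow the original plan. They include the treatment in the survey of Bubeck and Cesa-Bianchi [2012, Theorem 4.7] and the extension to noisy feedback by Agarwal and Manwani [2020]. Beygelzimer et al. [2017] and van der Hoeven [2020] obtain better rates in $T$, but for different algorithms, so their results do not imply (1).

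Several of our ingredients are borrowed. The squared distance to a multiple of the comparator is a classical potential for the Perceptron [Duda and Hart, 1973], and the same computation underlies online gradient descent [Zinkevich, 2003]. Tuning the scale only in the analysis is also standard [Shalev-Shwartz, 2011, Orabona, 2019]. The unbiasedness of the update and the two Perceptron inequalities, which we rederive, are used by Kakade et al. [2008]. Closest in spirit is the Gaptron analysis of van der Hoeven [2020], which records the exact exploration cost $\gamma(1-1/k)$ and cancels squared gradients round by round. There the cancellation comes from the gap between a surrogate loss and the zero-one loss, through a prediction rule designed for the purpose. Here it comes from the Banditron's own uniform guesses.

## 2. Problem Setting

Let $k\ge2$, let $[k]=\{1,\dots,k\}$, and let $\mathbf{e}_1,\dots,\mathbf{e}_k$ be the standard basis of $\mathbb{R}^k$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm.

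Fix any sequence $(\mathbf{x}_1,y_1),\dots,(\mathbf{x}_T,y_T)$ in $\mathbb{R}^d\times[k]$. In round $t$ the learner sees $\mathbf{x}_t$, announces a label $\tilde y_t$, and observes $\mathbf{1}[\tilde y_t=y_t]$. Its number of mistakes is $M=\sum_{t=1}^T\mathbf{1}[\tilde y_t\ne y_t]$.

The learner is compared with a matrix $W^\star\in\mathbb{R}^{k\times d}$. Writing $[a]_+=\max\{a,0\}$, we define the hinge-loss of $W^\star$ in round $t$, its cumulative hinge-loss, and its complexity by

$$\ell_t=\max_{r\ne y_t}\big[1-(W^\star\mathbf{x}_t)_{y_t}+(W^\star\mathbf{x}_t)_r\big]_+\,,\qquad L=\sum_{t=1}^T\ell_t\,,\qquad D=2\|W^\star\|^2 . \tag{2}$$

## 3. The Banditron

Algorithm 1 is the algorithm of Kakade et al. [2008], with the update written as an outer product. Ties are broken by any fixed rule.

> **Algorithm 1** The Banditron
>
> Take $\gamma\in(0,\frac12)$ and $W^1=\mathbf{0}\in\mathbb{R}^{k\times d}$. In round $t=1,\dots,T$:
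>
> 1. Compute the greedy label $\hat y_t=\arg\max_{r\in[k]}(W^t\mathbf{x}_t)_r$.
> 2. Announce a label $\tilde y_t$ drawn from $P_t(r)=(1-\gamma)\mathbf{1}[r=\hat y_t]+\gamma/k$.
> 3. Set $W^{t+1}=W^t+\tilde U^t$, where $\tilde U^t=\Big(\frac{\mathbf{1}[\tilde y_t=y_t]}{P_t(\tilde y_t)}\,\mathbf{e}_{\tilde y_t}-\mathbf{e}_{\hat y_t}\Big)\mathbf{x}_t^\top$.

**Theorem 1** (Mistake Bound). *Suppose that $\|\mathbf{x}_t\|\le1$ for all $t$. For every $\gamma\in(0,\frac12)$ and every $W^\star$, with $L$ and $D$ as in Eq. (2), the Banditron satisfies*

$$\mathbb{E}[M]\;\le\;L+\gamma T+\frac34\cdot\frac{kD}{\gamma}+\sqrt{\frac{kDL}{\gamma}}\;.$$

This implies (1) term by term. Substituting for $\gamma$ gives explicit bounds in the two regimes considered by Kakade et al. [2008].

**Corollary 2** (Low noise). *In the setting of Thm. 1, suppose that $\gamma=\sqrt{kD/T}\in(0,\frac12)$, and let $B=\sqrt{kDT}$. Then $\mathbb{E}[M]\le L+\frac74B+\sqrt{BL}$.*

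**Corollary 3** (High noise). *In the setting of Thm. 1, suppose that $L\le\rho T$ for some $\rho>0$, and let $\epsilon=(kD/(\rho^2T))^{1/3}$. If $\gamma=\rho\epsilon\in(0,\frac12)$, then $\mathbb{E}[M]\le\rho T(1+\epsilon)^2$.*

**Analysis:** Put $q=\gamma/k$. For a number $c\ge3$, to be chosen at the end, define

$$\Phi_t=\frac qc\,\big\|W^t-\lambda W^\star\big\|^2,\qquad\text{where}\quad\lambda=\frac{c+1}{2q}\;.$$

Let $\mathbb{E}_t$ denote expectation given $\tilde y_1,\dots,\tilde y_{t-1}$. These labels determine $W^t$, $\hat y_t$ and $P_t$.

**Lemma 4.** *In every round,*

$$\mathbb{E}_t\big[\,\mathbf{1}[\tilde y_t\ne y_t]+\Phi_{t+1}-\Phi_t\,\big]\;\le\;\gamma+\big(1+\tfrac1c\big)\ell_t\;.$$

*Proof.* Let $b=\mathbf{1}[\hat y_t\ne y_t]$ and $p=P_t(y_t)=(1-\gamma)(1-b)+q$. The probability of a mistake is

$$1-p\;\le\;\gamma+b-q\;. \tag{3}$$

Write $\tilde U^t=(Z\mathbf{e}_{y_t}-\mathbf{e}_{\hat y_t})\mathbf{x}_t^\top$, where $Z=\mathbf{1}[\tilde y_t=y_t]/p$ has mean $1$ and second moment $1/p$. Since $Z\ge0$ and $\|\mathbf{x}_t\|\le1$, we have $\|\tilde U^t\|^2\le Z^2+1$. Also $p=q$ if $b=1$, and $p>\frac12$ if $b=0$. Hence

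$$\mathbb{E}_t\|\tilde U^t\|^2\;\le\;\frac1p+1\;\le\;\frac bq+3\;. \tag{4}$$

The mean update $U=\mathbb{E}_t[\tilde U^t]=(\mathbf{e}_{y_t}-\mathbf{e}_{\hat y_t})\mathbf{x}_t^\top$ satisfies $\langle V,U\rangle=(V\mathbf{x}_t)_{y_t}-(V\mathbf{x}_t)_{\hat y_t}$ for every matrix $V$. Thus $\langle W^t,U\rangle\le0$ by the choice of $\hat y_t$, and $\langle W^\star,U\rangle\ge b-\ell_t$ by Eq. (2). Expanding the square and using $c\ge3$ gives

$$\begin{aligned}
\mathbb{E}_t[\Phi_{t+1}-\Phi_t]&=\frac qc\Big(2\langle W^t-\lambda W^\star,U\rangle+\mathbb{E}_t\|\tilde U^t\|^2\Big)\\
&\le\big(1+\tfrac1c\big)(\ell_t-b)+\frac bc+\frac{3q}{c}\\
&\le\big(1+\tfrac1c\big)\ell_t-b+q\;.
\end{aligned}$$

Adding Eq. (3) cancels both $b$ and $q$. □

*Proof of Thm. 1.* If $D=0$, then $L=T\ge M$, so assume $D>0$. Take expectations in Lemma 4 and sum over $t$. Since $\Phi_{T+1}\ge0$ and $\Phi_1=\frac{(c+1)^2D}{8cq}\le\frac{cD}{4q}$ for $c\ge3$, we get

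$$\mathbb{E}[M]\;\le\;L+\gamma T+\frac Lc+\frac{cD}{4q}\;. \tag{5}$$

For $c=3+2\sqrt{qL/D}$, the last two terms satisfy

$$\frac Lc\le\frac12\sqrt{\frac{DL}{q}}\qquad\text{and}\qquad\frac{cD}{4q}=\frac{3D}{4q}+\frac12\sqrt{\frac{DL}{q}}\;.$$

As $q=\gamma/k$, this is the claimed bound. □

## 4. Comparison with the Original Proof

Kakade et al. [2008, Lemma 5] compute $\|\tilde U^t\|^2$ in three cases and then average it in two, in order to extract a cancellation that leaves $O(\gamma)$ when $\hat y_t=y_t$. Our proof neither establishes nor uses this cancellation. Eq. (4) discards the cross term responsible for it.

They next bound $\mathbb{E}\langle W^\star,W^{T+1}\rangle$ and $\mathbb{E}\|W^{T+1}\|^2$ by separate telescoping sums. They connect the two using the Cauchy–Schwarz inequality, Jensen's inequality and subadditivity of the square root. Finally, they solve a quadratic inequality for the expected number of greedy errors and convert the result into a bound on $\mathbb{E}[M]$. In our proof, one telescoping sum bounds $\mathbb{E}[M]$ directly, and one substitution finishes the argument.

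Switching to the gradient descent potential does not by itself remove the need for their variance lemma. Without the term $-q$ in Eq. (3), the crude estimate (4) would add $3qT/c$ to Eq. (5), and

$$\frac{3qT}{c}+\frac{cD}{4q}\ge\sqrt{3DT}\qquad\text{for every }c>0 .$$

This is too large to give (1): for fixed $k$ and $D$, with $L=0$ and $\gamma=T^{-1/3}$, that bound allows only $O(T^{1/3})$ beyond $\gamma T$. The saving from correct guesses is what makes the crude estimate sufficient.

The sharper form of Thm. 1 is a by-product. Once the saving is noticed, it can also remove the term $\sqrt{D\gamma T}$ at the end of the original proof, by the arithmetic–geometric mean inequality. Using it within each round is what shortens the argument.

## 5. Extensions and Open Problems

**Missing Clicks:** The proof also applies when the $O(\gamma)$ variance estimate is false. Suppose that a correct prediction produces a click independently with known probability $\alpha\in(0,1]$, and an incorrect one never does. This is the one-sided case of the model of Agarwal and Manwani [2020], whose update uses $Z=\mathbf{1}[\text{click}]/(\alpha p)$.

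Let $\mathbb{E}_t$ also condition on past clicks. Then $Z$ still has mean $1$, and Eq. (4) becomes $\mathbb{E}_t\|\tilde U^t\|^2\le(b/q+3)/\alpha$. Replace $q$ by $\alpha q$ in the definitions of $\Phi_t$ and $\lambda$ and in the final choice of $c$. The factors of $\alpha$ cancel in the proof of Lemma 4, so Thm. 1 holds with $D/\alpha$ in place of $D$.

**Varying Exploration:** Suppose that round $t$ uses a preassigned rate $\gamma_t\in[\gamma,\frac12)$, and keep $q=\gamma/k$. Eq. (3) becomes $1-p\le\gamma_t+b-q$, and Eq. (4) still holds because $p\ge q$ when $b=1$. Hence Thm. 1 holds with $\sum_t\gamma_t$ in place of $\gamma T$.

**Open Problem:** Our argument controls only the expected number of mistakes. Lemma 4 does define a supermartingale, but its increments depend on $W^t-\lambda W^\star$ and can be large. We do not know whether a comparably short argument gives a useful high-probability bound for the unmodified Banditron.
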